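# The Price of Monotonicity in Preselection Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Preselection Bandit problem, an agent offers $l$ of $n$ arms to a selector, who picks one according to a Plackett-Luce model with degree of preciseness $\gamma$. Optimal preselections may use the worst arms as decoys, so an arm can win picks by getting worse. We ask how much utility must be given up to remove this incentive. The answer is a worst-case factor of order $\min\{l^{1/(1+\gamma)},(n-l)^{1/(2+\gamma)}\}$. For $l\le n/2$ we determine this factor up to $1+o(1)$. A single rule attains it for every $\gamma$: always offer the $\lceil\sqrt l\rceil$ best arms, and equalize the picks of the others as far as possible. Deterministic rules can be polynomially worse. We also give an algorithm that approaches the same guarantee from observed choices alone. Under this algorithm, no arm gains more than $\tilde O(T^{2/3})$ picks in $T$ rounds by adaptively underperforming.

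## 1 Introduction

Preference-based bandits replace numerical rewards by observed choices. In the restricted Preselection Bandit (Pre-Bandit) problem of Bengs and Hüllermeier (2020), an *agent* offers exactly $l$ of $n$ arms to a noisy *selector* and is credited with the latent utility of the arm that gets picked. Bengs and Hüllermeier found that an optimal preselection consists of best and worst arms. The worst arms serve as decoys: they fill slots without drawing many picks away from the best ones.

In search, advertising and recommendation, the arms belong to providers who want to be picked. For them, decoys reverse the usual incentive. A middling arm may never be offered, while a poor one is always offered and sometimes picked. A provider can thus gain by degrading its arm, or lose all its picks by improving it. We call an agent *monotone* if this cannot happen, and ask: **how much utility does a monotone agent have to give up?**

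The obvious remedy is to abandon decoys and offer the $l$ best arms. For $l\le n/2$ this loses a factor of order $l^{1/(1+\gamma)}$ in the worst case, and we show that no deterministic monotone rule achieves a better order. Randomized rules do better once $l$ is well above $(n-l)^{(1+\gamma)/(2+\gamma)}$. For $\gamma=1$ and $l=n/2$, the optimal loss is of order $n^{1/3}$ rather than $n^{1/2}$.

We study two versions of the question. In the first, the agent knows the arms' scores. Here we prove a lower bound and give a rule that matches it, including the leading constant when $l\le n/2$. The rule does not use $\gamma$, which matters because $\gamma$ cannot be identified from choices. In the second version, the agent must learn, and an arm may change its quality from round to round. We show that the same ratio remains attainable as the horizon grows.

Section 2 reviews related work and Section 3 fixes notation. Section 4 defines the problem and states the lower bounds. Section 5 presents the rule and the learning algorithm, and Section 6 concludes. Complete proofs are in the supplement.

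## 2 Related Work

The model and the decoy structure of its optimal subsets are due to Bengs and Hüllermeier (2020). El Mesaoudi-Paul et al. (2020) study preselection with context, and Saha and Gaillard (2024) learn assortments without a dominant no-choice option. The arms in these works are not strategic.

Bandits with strategic arms have been studied by Braverman et al. (2019), Feng et al. (2020) and Kleine Buening et al. (2024). Closest to our question are Esmaeili et al. (2025), who ask that top performance be rewarded with pulls and show that UCB and $\epsilon$-greedy have such a monotonicity property. Monotone allocation is also the classical condition for truthfulness (Myerson, 1981). In stochastic bandits it is compatible with near-optimal regret (Babaioff et al., 2015). Our situation differs because the optimal action itself is not monotone. Monotonicity therefore costs a fraction of the utility even when nothing has to be learned.

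Constraints on market shares appear in fair assortment planning (Chen et al., 2022; El Housni et al., 2025; Deng et al., 2026), where El Housni et al. also find a large benefit from randomization. Those constraints compare different products in one instance, with exogenous revenues and the freedom to offer fewer products. Ours compares one arm across instances, with utilities tied to scores and a list that must be filled. We know of no earlier study of this question.

Several of our tools are borrowed. Describing a random assortment by its choice probabilities is the sales-based approach of Topaloglu (2013) and Gallego et al. (2015). Equalizing rates by serving whoever is behind comes from max-min fair scheduling (Hahne, 1991). Exponential potentials are standard in load balancing (Peres et al., 2015).

## 3 Preliminaries

### 3.1 Basic Setting and Notation

Fix integers $2\le l<n$ and a degree of preciseness $\gamma>0$. Throughout,
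$$d=n-l,\qquad p=\frac1{1+\gamma}.$$
Arm $i\in[n]$ has utility $v_i>0$ and score $\theta_i=v_i^\gamma$. When offered an $l$-subset $S$, the selector picks $i\in S$ with probability $\theta_i/\theta(S)$, where $\theta(S)=\sum_{j\in S}\theta_j$. The utility of $S$ and the optimal utility are
$$U(S)=\frac{\sum_{i\in S}\theta_iv_i}{\theta(S)},\qquad U^*=\max_{|S|=l}U(S).$$
Scores may be arbitrarily small. Ties are always broken by index.

### 3.2 Rules and Shares

A *rule* $\pi$ maps each score vector $\theta$ to a distribution over $l$-subsets. The *share* of arm $i$ and the utility of the rule are
$$x_i(\theta)=\mathbb E_{S\sim\pi(\theta)}\Big[\frac{\theta_i\,1\{i\in S\}}{\theta(S)}\Big],\qquad U^\pi(\theta)=\sum_i x_i(\theta)v_i .$$

Every $z\in[0,1]^n$ with $\sum_jz_j=l$ is the vector of inclusion probabilities of some distribution $\mu$ over $l$-subsets, for example by systematic sampling (Madow, 1949). Offering $S$ with probability $\mu(S)\theta(S)/\sum_j\theta_jz_j$ then produces the shares
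$$x_i=\frac{\theta_iz_i}{\sum_j\theta_jz_j}.\tag{1}$$
It therefore suffices to specify $z$.

## 4 The Monotone Pre-Bandit Problem

### 4.1 Definition of the Price

**Example 1.** Two of the instances in Table 1 of Bengs and Hüllermeier (2020) already show the issue. Let $l=3$, $\gamma=1$ and $v=(1,\,0.681,\,0.572,\,0.543,\,v_5)$. The optimal subset is $\{1,2,3\}$ for $v_5=0.399$ and $\{1,2,5\}$ for $v_5=0.171$. Under any algorithm with sublinear regret, arm 5 receives $o(T)$ picks at the higher quality and about $0.092\,T$ picks at the lower one.

A rule is *$\delta$-monotone* if
$$x_i(\theta_i',\theta_{-i})\le x_i(\theta)+\delta\qquad\text{for all }i,\ \theta\text{ and }0<\theta_i'\le\theta_i,$$
and *monotone* if this holds with $\delta=0$. The ratio of a rule and the *price of monotonicity* are
$$\rho(\pi)=\sup_\theta\frac{U^*(\theta)}{U^\pi(\theta)},\qquad \rho^*=\inf_{\pi\text{ monotone}}\rho(\pi).$$

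In the online problem, the agent offers $S_t$ and observes only the pick $i_t$, for $t=1,\dots,T$. An arm is *honest* if it always has its true score. A deviating arm $i$ chooses a score $\theta_{i,t}\in(0,\theta_i]$ before $S_t$ is drawn. It may use its knowledge of $\theta$, of the algorithm, and of all earlier subsets and picks. The *gain* of an algorithm is the supremum, over instances, arms and strategies, of the increase in expected picks that an arm obtains by deviating while the others are honest.

### 4.2 Lower Bounds

The price is governed by
$$\Pi=\max_{m\in\{1,\dots,l-1\}}\ \sup_{D,u>0}\ \Big[(1+D)\Big(u+\frac1{mu^\gamma}+\frac m{Dd}\Big)\Big]^{-1}.\tag{2}$$

**Theorem 4.1** (Randomized rules and learners). *Every $n^{-2}$-monotone rule satisfies $\rho(\pi)\ge\Pi$. Consequently, every algorithm with gain at most $T/n^2$ satisfies, under honest play,*
$$\inf_\theta\frac{\mathbb E_\theta\sum_{t=1}^Tv_{i_t}}{T\,U^*(\theta)}\le\frac1\Pi .$$

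The hard instance has one good arm, $d$ middling arms of utility $u$, and $m$ decoys of total score $D$. Any decoy could be a middling arm in disguise, so its share cannot exceed $1/d$. This limits how often decoys can be offered, and middling arms have to take their slots.

**Theorem 4.2** (Deterministic rules). *Every deterministic monotone rule satisfies*
$$\rho(\pi)\ge\frac12\Big(\frac{(l-1)d}{n}\Big)^{p}.$$

For $l\le n/2$ this bound is at least $l^p/8$.

## 5 Algorithms

We first present the *Lead-and-Level* (LL) rule for known scores, and then the *Least-Picked-First* (LPF) algorithm, which realizes it online.

### 5.1 The LL Rule

Let $K$ be a set of $k$ arms, called *leaders*, with $1\le k\le l$. The other arms are *fillers*. Define the *level* $c\ge0$ by
$$\sum_{j\notin K}\min\{1,c/\theta_j\}=l-k .\tag{3}$$
The solution is unique, because the left side increases strictly and continuously from $0$ until it reaches $n-k>l-k$. Put
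$$z_j=\begin{cases}1,&j\in K,\\ \min\{1,c/\theta_j\},&j\notin K,\end{cases}\qquad y_j=\theta_jz_j,\qquad Y=\sum_jy_j,\qquad x_j^K=\frac{y_j}{Y}.$$
The rule $\mathrm{LL}_k$ takes the $k$ best arms as leaders and realizes the shares $x^K$ through (1). We write $\mathrm{LL}$ for the choice $k=\lceil\sqrt l\rceil$.

A filler has $y_j=\min\{\theta_j,c\}$. Weak fillers are offered more often than strong ones, so they still act as decoys, but they are never picked more often.

**Theorem 5.1.** *For every $k\in[l]$, the rule $\mathrm{LL}_k$ is monotone, and*
$$\rho(\mathrm{LL}_k)\le\Pi+1+k^p+\min\Big\{\Big(\frac lk\Big)^p,\ \frac dk+\Big(\frac dk\Big)^p\Big\}.$$
*In particular,*
$$\Pi\le\rho^*\le\rho(\mathrm{LL})\le\Pi+4\,l^{p/2}.$$

**Corollary 5.2.** *Let $\Lambda=\min\{l^{1/(1+\gamma)},d^{1/(2+\gamma)}\}$ and $l_0=d^{(1+\gamma)/(2+\gamma)}$.*

*(i) For all $n$, $l$ and $\gamma$, we have $\Lambda/8\le\rho^*\le6\Lambda$.*

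*(ii) Fix $\gamma$ and let $n\to\infty$ with arbitrary $2\le l\le n/2$. Then $\rho(\mathrm{LL})/\rho^*\to1$. Moreover,*
$$\rho^*\sim\begin{cases}\displaystyle\max_{0\le u\le1}\frac{1+(l-1)u^\gamma}{1+(l-1)u^{1+\gamma}},& l\text{ fixed},\\[3mm] \displaystyle\frac{\gamma^{\gamma/(1+\gamma)}}{1+\gamma}\;l^{1/(1+\gamma)},& l\to\infty,\ l/l_0\to0,\\[3mm] \displaystyle\frac{\gamma(1+\gamma)}{(2+\gamma)^2}\Big(\frac d{\gamma^2(1+\gamma)}\Big)^{1/(2+\gamma)},& l/l_0\to\infty .\end{cases}$$

For $\gamma=1$ the three values are $(1+\sqrt l)/2$, $\sqrt l/2$ and $\frac29(d/2)^{1/3}$.

**Remark 1** (Meritocratic rules). In the spirit of Joseph et al. (2016), one might instead require that a better arm never has a smaller share than a worse one. Each $\mathrm{LL}_k$ has this property. The property also directly gives the bound $1/d$ on a decoy's share, which is all that the proof of Theorem 4.1 needs. Hence Corollary 5.2 describes the price of this requirement as well.

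### 5.2 The LPF Algorithm

Estimating the scores and then committing to LL invites manipulation. An arm could pose as a weak decoy during estimation, secure a permanent slot, and then return to its true score. LPF avoids this by tying a filler's exposure to the picks it actually receives. It never computes the level and does not need $\gamma$.

**Algorithm 1 (LPF).** Input: $n$, $l$, horizon $T$ and $T_0\in[T]$.

1. In each of the first $T_0$ rounds, offer a fresh uniformly random $l$-subset.
2. Rank the arms by decreasing number of picks. Let $K$ consist of the first $k=\lceil\sqrt l\rceil$ arms, and reset all pick counts to zero.
3. In each remaining round, offer $K$ together with the $l-k$ other arms that have the smallest pick counts.

**Theorem 5.3.** *Let $\Delta=15\,n^4\,T\sqrt{\log(nT)/T_0}$.*

*(i) The gain of LPF is at most $\Delta$.*

*(ii) If all arms are honest and $\max_iv_i=1$, then*
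$$\mathbb E\sum_{t=1}^Tv_{i_t}\ \ge\ T\,U^{\mathrm{LL}}(\theta)-T_0-(1+1/\gamma)\Delta .$$

For fixed $n$ and $\gamma$, the choice $T_0=\lceil T^{2/3}\rceil$ makes both errors $\tilde O(T^{2/3})$, uniformly in the scores. The gain is then eventually below $T/n^2$, so Theorem 4.1 applies to LPF. Its limiting ratio is at most $\Pi+4l^{p/2}$, against the lower bound $\Pi$. The choice $T_0=\lceil T/2\rceil$ reduces the gain to $\tilde O(\sqrt T)$ and halves the utility guarantee.

## 6 Conclusion

We have determined how much it costs to keep a preselection from rewarding low quality. For short lists, abandoning decoys is optimal in the worst case. For long lists, decoys remain valuable under monotonicity, and a simple counting algorithm makes asymptotically optimal use of them.

Our results measure the cost of removing the incentive, not the harm it causes. In Example 1, the degraded arm even helps the selector. The sharp constants are asymptotic, and our error term decays slowly relative to them. For the learner, we do not claim that the orders $T^{2/3}$ and $n^4$ are optimal. It remains open whether the same ratio is attainable with gain exactly zero, against coalitions, or against arms that see a random subset before choosing their quality.

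---

# Supplementary Material

## A Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Relabel the arms by a uniformly random permutation before applying $\pi$. This preserves $n^{-2}$-monotonicity and does not increase $\rho(\pi)$. We may therefore assume that arms with equal scores have equal shares.

Fix $m,D,u$ as in (2). Since $\rho(\pi)\ge1$, we may assume that the corresponding value in (2) exceeds $1$. This forces $u<1$ and $D/m<u^\gamma$. For $0<\xi<D/m$, consider the instance with

- arm 1 of score $1$;
- $d$ middling arms of score $u^\gamma$;
- $m$ decoys of score $D/m$;
- $l-1-m$ arms of score $\xi$.

If one decoy is raised to $u^\gamma$, it becomes one of $d+1$ arms with equal shares. Its share in the original instance is therefore at most
$$\frac1{d+1}+\frac1{n^2}\le\frac1d .$$

Let $G$ be the set of middling arms and decoys. Only $l-m$ arms lie outside $G$, so every preselection contains at least $m$ arms of $G$. Thus
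$$m\,x_1\le\mathbb E\frac{m}{\theta(S)}\le\mathbb E\frac{|S\cap G|}{\theta(S)}=\sum_{j\in G}\frac{x_j}{\theta_j}\le\frac{1-x_1}{u^\gamma}+\frac{m^2}{Dd}.\tag{4}$$
Every arm other than arm 1 has utility at most $u$, so
$$U^\pi\le u+(1-u)x_1\le u+\frac1{mu^\gamma}+\frac m{Dd}.\tag{5}$$
Offering all arms except the middling ones shows that $U^*\ge1/(1+D+l\xi)$. Letting $\xi\to0$ gives $\rho(\pi)\ge\Pi$.

Given an algorithm, let $\pi(\theta)$ be the law of $S_t$ under honest play, with $t$ uniform in $[T]$. Its shares and utility are the expected picks and utility of the algorithm divided by $T$. Using a constant lower score is an admissible deviation. Hence a gain of at most $T/n^2$ makes $\pi$ an $n^{-2}$-monotone rule. ∎

*Proof of Theorem 4.2.* Put $s=(l-1)d/n$. We may assume $s>1$. Let $u=s^{-p}$ and $0<\xi<u^\gamma$. For $J\subseteq\{2,\dots,n\}$, instance $J$ gives score $1$ to arm 1, score $\xi$ to the arms of $J$, and score $u^\gamma$ to the remaining, middling arms. Let $M_j$ be the expected number of middling arms offered when $J$ is uniform of size $j$.

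Draw $J$ uniformly of size $l$, and draw $a$ uniformly from $J$. If $a$ is offered in instance $J$, its share is positive. By monotonicity it is then also offered in instance $J\setminus\{a\}$. The set $J\setminus\{a\}$ is uniform of size $l-1$, and $a$ is uniform among the $d$ middling arms of that instance. So $a$ is offered in instance $J$ with probability at most $M_{l-1}/d$. Counting slots gives
$$l-1\le M_l+\frac ld\,M_{l-1}\le\frac nd\max\{M_l,M_{l-1}\}.$$
Hence at least $s$ middling arms are offered in some instance with $|J|\ge l-1$. In that instance, $U^\pi\le u+1/(su^\gamma)=2u$ and $U^*\ge1/(1+l\xi)$. Let $\xi\to0$. ∎

## B Proofs of Theorem 5.1 and Corollary 5.2

### B.1 Monotonicity

Fix an arm $i$. Let $K_i^+$ consist of $i$ and the $k-1$ best other arms, and let $K_i^-$ consist of the $k$ best other arms. Neither set depends on $\theta_i$. Superscripts $\pm$ mark the quantities of Section 5.1 for these two leader sets.

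**Lemma B.1.** *Both $x_i^+$ and $x_i^-$ are nondecreasing in $\theta_i$, and $x_i^-\le x_i^+$ for every $\theta$.*

*Proof.* Under $K_i^+$ we have $y_i=\theta_i$, and no other $y_j$ depends on $\theta_i$. So $x_i^+$ is nondecreasing.

Under $K_i^-$, the share is zero if $k=l$. Otherwise $c>0$. Raise $\theta_i$ and mark the new quantities with primes. By (3), $c'\ge c$.

If $c'=c$, then $y_i'\ge y_i$ and the other $y_j$ are unchanged.

If $c'>c$, then $z_i'<1$. Indeed, suppose $z_i'=1$. Then $z'\ge z$, and some other filler has $z_j'=c'/\theta_j<1$ and hence $z_j'>z_j$. This contradicts $\sum_jz_j'=\sum_jz_j$. Therefore $y_i'=c'\ge(c'/c)y_i$, whereas $y_j'\le(c'/c)y_j$ for $j\ne i$. In both cases $x_i^-$ does not decrease.

For the last claim, $y_i^-\le\theta_i=y_i^+$, so it suffices to show that
$$\sum_{j\ne i}\theta_j(z_j^--z_j^+)\ge0 .$$
If $c^-\ge c^+$, every term is nonnegative. Otherwise, let $h$ be the arm in $K_i^-\setminus K_i^+$. Common leaders contribute zero. Every common filler has $z_j^-\le z_j^+$ and $\theta_j\le\theta_h$. The sum is thus at least
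$$\theta_h\sum_{j\ne i}(z_j^--z_j^+)=\theta_h(1-z_i^-)\ge0 .\qquad∎$$

As $\theta_i$ increases, $\mathrm{LL}_k$ switches once, from $K_i^-$ to $K_i^+$. By Lemma B.1, it is monotone.

### B.2 The ratio

Normalize $1=v_1\ge\dots\ge v_n$, so that $K=[k]$. Write
$$A=\sum_{j\le k}\theta_jv_j\ge1,\qquad Z=\sum_{j\le k}\theta_j,\qquad W=\sum_{j>k}y_jv_j,\qquad F=\sum_{j>k}y_j .$$
The utility of the rule is $(A+W)/(Z+F)$. Since $\theta_j=(\theta_jv_j)^{1-p}$, Hölder's inequality gives, for every set $J$,
$$\sum_{j\in J}y_j\le\Big(\sum_{j\in J}z_j\Big)^p\Big(\sum_{j\in J}y_jv_j\Big)^{1-p}.\tag{6}$$
In particular, $Z\le k^pA^{1-p}\le k^pA$. Together with $U^*\le1$, this yields
$$\frac{U^*}{U^{\mathrm{LL}_k}}\le k^p+\frac{U^*F}{A+W}.\tag{7}$$
If $k=l$, then $F=0$ and we are done. Assume $k<l$.

Let $M=\{k+1,\dots,k+d\}$, and let $D_0$ be the total score of the $l-k$ worst arms. These are exactly the fillers outside $M$.

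**Lemma B.2.** *More than $d$ fillers have $\theta_j>c$. In particular, $y_j=c$ on $M$ and $F\le cd+D_0$. Moreover,*
$$\frac A{A+D_0}\cdot\frac{cd}{A+W}\le\Pi .$$

*Proof.* Let $H=\{j>k:\theta_j>c\}$. Equation (3) says that $\sum_{j\in H}(1-c/\theta_j)=d$. Hence
$$m:=|H|-d=c\sum_{j\in H}\frac1{\theta_j}$$
is a positive integer, and $m\le l-k\le l-1$. Since $H$ consists of the best fillers, it contains $M$. This proves the first claims.

Let $u$ be the average utility over $M$. Jensen's inequality gives $\sum_{j\in M}1/\theta_j\ge d/u^\gamma$, and Cauchy-Schwarz gives $\sum_{j\in H\setminus M}1/\theta_j\ge m^2/D_0$. Put $D=D_0/A$. Since $A\ge1$,
$$\frac A{cd}\ge A\Big(\frac1{mu^\gamma}+\frac m{D_0d}\Big)\ge\frac1{mu^\gamma}+\frac m{Dd}.$$
As $W\ge cdu$, the expression in the lemma is at most $\big[(1+D)\big(u+A/(cd)\big)\big]^{-1}\le\Pi$. ∎

**Conclusion: proof of Theorem 5.1.** Every preselection contains at least $l-k$ fillers, whose total score is at least $D_0$. Let $A'\le A$ be the sum of $\theta_jv_j$ over its leaders. Their total score is at least $A'$, so they contribute at most $A'/(A'+D_0)$ to its utility. Its fillers contribute at most $v_{k+1}$. Using also $kv_{k+1}^{1+\gamma}\le A$, we obtain
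$$U^*\le\Big(\frac Ak\Big)^p+\frac A{A+D_0}.\tag{8}$$

By (6), $F\le l^pW^{1-p}$. Also $A^pW^{1-p}\le A+W$. Hence (8) and Lemma B.2 give
$$\frac{U^*F}{A+W}\le\Big(\frac lk\Big)^p+\frac A{A+D_0}\cdot\frac{D_0+cd}{A+W}\le\Big(\frac lk\Big)^p+1+\Pi .$$

For the other bound, we treat the two parts of $F\le cd+D_0$ separately. By (6) with $J=M$, we have $cd\le d^pW^{1-p}$. So, as above,
$$\frac{U^*cd}{A+W}\le\Big(\frac dk\Big)^p+\Pi .$$
An optimal subset has total score at least $D_0$, and $\sum_{j>k}(1-z_j)=d$. Therefore
$$U^*D_0\le\sum_j\theta_jv_j=A+W+\sum_{j>k}(1-z_j)\theta_jv_j\le(A+W)\Big(1+\frac dk\Big).$$
Substituting into (7) proves both bounds. For $k=\lceil\sqrt l\rceil\le2\sqrt l$, we have $1+k^p+(l/k)^p\le4l^{p/2}$. ∎

### B.3 Proof of Corollary 5.2

*(i)* We have $u+1/(mu^\gamma)\ge l^{-p}$, because the second term is at least $l^{-p}$ whenever the first is smaller. By the AM-GM inequality,
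$$\frac1{mu^\gamma}+\frac m{Dd}\ge\frac2{\sqrt{Ddu^\gamma}}.\tag{9}$$
So the bracket in (2) is also at least $u+(du^\gamma)^{-1/2}\ge d^{-1/(2+\gamma)}$. Thus $\Pi\le\Lambda$.

Conversely, take $D=1$, $u=1/\Lambda$ and $m=\lceil\Lambda^{1+\gamma}/2\rceil$. Then $m\le l-1$ and $m\le\Lambda^{1+\gamma}\le d/\Lambda$. The bracket is at most $2(1+2+1)/\Lambda$, so $\rho^*\ge\Pi\ge\Lambda/8$.

If $l\le d$, then $\Lambda\ge l^{1/(2+\gamma)}\ge l^{p/2}$, and hence $\rho(\mathrm{LL})\le5\Lambda$. If $l>d$, then $\Lambda=d^{1/(2+\gamma)}$, and we take $k=\lceil l_0\rceil\le d$. Here $k^p\le2\Lambda$ and $d/k\le\Lambda$, so Theorem 5.1 gives $\rho(\mathrm{LL}_k)\le6\Lambda$.

*(ii)* By passing to subsequences, it suffices to treat fixed $l$ and $l\to\infty$.

*Fixed $l$.* Let $R$ be the maximum in the statement. For every $u\in[0,1]$,
$$1-1/R+(l-1)u^\gamma(u-1/R)\ge0 .$$
Consider a subset $S$ containing the best arm, whose utility is normalized to $1$. Averaging this inequality over the utilities of its other $l-1$ arms gives $U(S)\ge1/R$. Thus $\rho(\mathrm{LL})\le R$.

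For the converse, fix $u\in(0,1)$ and take $m=l-1$ and $D=d^{-1/2}$ in the instance of Section A. Then (4) gives $x_1\le1/(1+mu^\gamma)+o(1)$. The first inequality of (5) gives
$$U^\pi\le\frac{1+mu^{1+\gamma}}{1+mu^\gamma}+o(1),$$
uniformly over monotone rules, while $U^*\to1$. Hence $\liminf\rho^*\ge R$.

*Growing $l$.* Here $l^{p/2}=o(l^{1/(2+\gamma)})=o(\Pi)$, so $\rho(\mathrm{LL})\sim\rho^*\sim\Pi$. It remains to evaluate $\Pi$.

The minimum of $u+1/(mu^\gamma)$ over $u$ is $(1+1/\gamma)(\gamma/m)^p$. With $m=l-1$, this is a lower bound on the bracket in (2). If $l/l_0\to0$, then $l^{1+p}/d\to0$. Choosing $D=(l^{1+p}/d)^{1/2}$ makes $D\to0$ and $m/(Dd)=o(l^{-p})$, so this lower bound is asymptotically attained. This gives the second formula.

If $l/l_0\to\infty$, use (9). The function $(1+D)\big(u+2/\sqrt{Ddu^\gamma}\big)$ is minimized at
$$D=\frac1{1+\gamma},\qquad u=\Big(\frac{\gamma^2}{Dd}\Big)^{1/(2+\gamma)},$$
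where it equals $(1+D)(1+2/\gamma)u$. Equality holds in (9) for $m=\sqrt{Dd/u^\gamma}$, which is a constant multiple of $l_0$. This value is eventually below $l-1$, and rounding it costs a factor $1+o(1)$. This gives the third formula. ∎

## C Proof of Theorem 5.3

### C.1 Notation and relevant terms

Normalize $\max_j\theta_j=1$, and note that $n\ge3$ and $k\ge2$. Put
$$T'=T-T_0,\qquad\beta=\sqrt{8T\log(nT)},\qquad\epsilon=n^2\sqrt{8\log(nT)/T_0}.$$
Then $\beta\ge2$, $n^2\beta\le\epsilon T$ and $5n^2\epsilon T\le\Delta$. We assume $\epsilon\le1/2$, since otherwise $\Delta>T$ and both claims are trivial.

Let $N_j$ be the number of picks of arm $j$ in the second phase (step 3). The quantities $c,z,y,x^K$ always refer to the true scores. Only arm $i$ may deviate. By conditioning on its private randomness, we take its strategy to be deterministic.

### C.2 Outline of the proof

The proof rests on three lemmas. The first says that no strategy beats the leveled share once the leaders are fixed.

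**Lemma C.1.** *For every outcome of the first phase, with leader set $K$, and every strategy of arm $i$, the conditional expectation of $N_i$ is at most $T'x_i^K+4n\beta$.*

Call the ranking in step 2 *accurate* if, among honest arms, $j$ precedes $j'$ whenever $\theta_j\ge\theta_{j'}+\epsilon$.

**Lemma C.2.** *For every strategy of arm $i$, the ranking is accurate with probability at least $1-1/T$. Moreover, the first phases of the honest and the deviating run can be coupled so that, in the deviating run, arm $i$ has no more picks and every other arm has no fewer.*

**Lemma C.3.** *Fix $K$. If every score changes by at most $\epsilon$, then every $y_j$ changes by at most $\epsilon$ and every $x_j^K$ by at most $2n\epsilon/Y$.*

**Conclusion: proof of Theorem 5.3.** Under honest play, Lemma C.1 applies to every arm. The counts sum to $T'$, so conditionally on the first phase,
$$\sum_j\big(T'x_j^K-\mathbb EN_j\big)_+=\sum_j\big(\mathbb EN_j-T'x_j^K\big)_+\le4n^2\beta .\tag{10}$$

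Restrict an accurate ranking to any set of honest arms. The arm in position $r$ then has a score within $\epsilon$ of the $r$th largest score in that set. This is because some arm in a position $\le r$ has at most that score, and some arm in a position $\ge r$ has at least that score.

*(i)* Couple the two runs by Lemma C.2. Let $K$ and $K'$ be the leaders in the honest and the deviating run. Then $i\in K'$ implies $i\in K$.

Suppose both rankings are accurate. In either run, match the arms other than $i$ by position with their true order, and apply Lemma C.3. If $i$ is a leader, its share is within $2n\epsilon/Y^+$ of $x_i^+$. Otherwise it is within $2n\epsilon/Y^-$ of $x_i^-$. Here $Y^+\ge1$ because $k\ge2$, and $Y^-\ge s:=\max_{j\ne i}\theta_j$. We claim that
$$x_i^{K'}\le x_i^K+4n^2\epsilon .\tag{11}$$

If $s\ge1/n$, both approximation errors are at most $2n^2\epsilon$. Then (11) follows from $x_i^-\le x_i^+$ (Lemma B.1) and the implication above.

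If $s<1/n$, then $\theta_i=1$, so $x_i^+>1/2$. Accuracy of the honest ranking gives $i\in K$. A filler's share never exceeds $1/2$: it is zero if $k=l$, and otherwise (3) forces at least $d+1\ge2$ fillers to have $y_j=c$. Thus, whether or not $i\in K'$,
$$x_i^{K'}\le x_i^++2n\epsilon\le x_i^K+4n\epsilon .$$

So (11) holds with probability at least $1-2/T$. Arm $i$ gains nothing in the first phase. By Lemma C.1 and (10), its total gain is at most
$$4n^2\epsilon T+2+4n\beta+4n^2\beta\le(4n^2+9)\epsilon T\le\Delta .$$

*(ii)* Suppose the ranking is accurate, and match all arms by position with their true order. Let $(\theta,v,y)$ and $(\theta',v',y')$ be the values at one position under LL and under $K$. Then $|\theta-\theta'|\le\epsilon$, and $|y-y'|\le\epsilon$ by Lemma C.3. The mean value theorem gives $\min\{\theta,\theta'\}\,|v-v'|\le\epsilon/\gamma$. Since $\min\{y,y'\}\le\min\{\theta,\theta'\}$,
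$$|yv-y'v'|\le(1+1/\gamma)\epsilon .$$
Under LL we have $Y\ge1$. Comparing numerators and denominators therefore gives
$$\sum_jx_j^Kv_j\ge U^{\mathrm{LL}}-n(2+1/\gamma)\epsilon .$$
By (10) and Lemma C.2, the expected total utility is at least
$$T'U^{\mathrm{LL}}-n(2+1/\gamma)\epsilon T-1-4n^2\beta\ \ge\ TU^{\mathrm{LL}}-T_0-(1+1/\gamma)\Delta .\qquad∎$$

### C.3 Proofs of the core lemmas

*Proof of Lemma C.1.* If $k=l$, the subset is fixed and the claim is immediate. Assume $b:=l-k\ge1$, so that $c>0$. Let $B$ be the set of fillers, and number the rounds of the second phase $1,\dots,T'$.

Let $Z_t$ be the total current score of $S_t$. It is determined by the history before round $t$. Define a clock and the exposure of each arm by
$$\tau_t=\sum_{s\le t}\frac1{Z_s},\qquad X_j(t)=\sum_{s\le t}\frac{1\{j\in S_s\}}{Z_s},\qquad\tau=\tau_{T'} .$$
Let $N_j(t)$ be the count after round $t$, and let $L_t$ be the $b$th smallest filler count. The sequence $L_t$ is nondecreasing, with $L_0=0$. We use two facts.

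- Every filler has $N_j(t)\le L_t+1$, since it is offered only when its count is among the $b$ smallest.
- A filler not offered in round $t$ has $N_j(t)\ge L_t$, since at least $b-1$ offered fillers still have counts no larger than its own.

*Step 1: concentration.* By the Azuma-Hoeffding inequality and a union bound, with probability at least $1-2/(n^3T^2)$ the following holds. For every arm and every interval of rounds, the number of picks is within $\beta$ of the sum of the conditional pick probabilities. On this event,
$$N_i\le\theta_i\tau+\beta,\qquad N_j\ge\theta_j\tau-\beta\quad\text{for every honest leader }j.\tag{12}$$
For an honest filler $j$, let $r$ be the last round in which it is not offered, with $r=0$ if there is none. Since $y_j/c=\min\{1,\theta_j/c\}$,
$$N_j\ge L_r+\theta_j(\tau-\tau_r)-\beta\ge\frac{y_j}c\big(L_r+c(\tau-\tau_r)\big)-\beta .\tag{13}$$

*Step 2: no deviation can speed up the filler counts.* Put $\kappa=\beta/T$ and
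$$g_j(t)=(1+\kappa)^{N_j(t)},\qquad G_t=\sum_{j\in B}z_jg_j(t).$$
The weights $z_j\in[0,1]$ sum to $b$ over $B$. So $G_t$ is at least the sum of the $b$ smallest $g_j(t)$. Together with the first fact above, this gives
$$(1+\kappa)^{L_t}\le G_t\le n(1+\kappa)^{L_t+1}.\tag{14}$$

Every filler, honest or not, has $z_j\theta_{j,t}\le c$, where $\theta_{j,t}$ is its current score. The offered fillers are those with the $b$ smallest $g_j(t-1)$. Hence, conditionally on the past,
$$\mathbb E[G_t-G_{t-1}]=\sum_{j\in S_t\cap B}\frac{\kappa z_j\theta_{j,t}}{Z_t}\,g_j(t-1)\le\frac{\kappa c}{Z_t}\,G_{t-1}.$$
Therefore $\Psi_t=e^{-\kappa c\tau_t}G_t$ is a positive supermartingale.

By Markov's inequality and a union bound, with probability at least $1-2/(n^3T^2)$ we have $\Psi_{T'}\le(nT)^3\Psi_r$ for all $0\le r\le T'$. On this event, (14) shows that $a=L_{T'}-L_r-1$ satisfies
$$a\log(1+\kappa)\le\kappa c(\tau-\tau_r)+4\log(nT).$$
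If $a\ge0$, we use $\log(1+\kappa)\ge\kappa-\kappa^2/2$ and $a\le T$ to obtain
$$a\le c(\tau-\tau_r)+\frac{\kappa T}2+\frac{4\log(nT)}\kappa=c(\tau-\tau_r)+\beta .$$
For $a<0$ this is trivial. Since $\beta\ge2$, we conclude that
$$L_{T'}+1\le L_r+c(\tau-\tau_r)+2\beta\qquad\text{for all }r.\tag{15}$$

*Step 3: a common clock.* On the events of Steps 1 and 2, we find $\sigma\ge0$ such that
$$N_i\le y_i\sigma+3\beta,\qquad N_j\ge y_j\sigma-3\beta\quad(j\ne i).\tag{16}$$

*Case 1: $z_i<1$.* Then $i$ is a filler with $y_i=c$. Take
$$\sigma=\min_{0\le r\le T'}\big(L_r/c+\tau-\tau_r\big)\le\tau .$$
The bound on $N_i$ follows from $N_i\le L_{T'}+1$ and (15). The other bounds follow from (12) and (13).

*Case 2: $z_i=1$.* Then $y_i=\theta_i$. Let $B'=B\setminus\{i\}$ and $b'=b-1\{i\in B\}$, so that $\sum_{j\in B'}z_j=b'<|B'|$. At least $b'$ arms of $B'$ are offered in every round. For $j\in B'$ we have $X_j(r)\le\tau_r$ and
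$$\theta_jX_j(r)\le N_j(r)+\beta\le L_r+1+\beta .$$
For $r\ge1$, summing $X_j(r)/\tau_r$ over $B'$ therefore gives
$$\sum_{j\in B'}\min\Big\{1,\frac{L_r+1+\beta}{\tau_r\theta_j}\Big\}\ge b'=\sum_{j\in B'}\min\Big\{1,\frac c{\theta_j}\Big\}.$$
Some $j\in B'$ has $\theta_j>c$, so this forces $L_r+1+\beta\ge c\tau_r$. The same holds for $r=0$. Now (12) and (13) give (16) with $\sigma=\tau$.

*Step 4: conclusion.* Write $x=x_i^K$. Since $(1-x)y_i=x\sum_{j\ne i}y_j$, (16) yields
$$(1-x)N_i\le x\sum_{j\ne i}y_j\sigma+3\beta\le x(T'-N_i)+3n\beta .$$
Thus $N_i\le xT'+3n\beta$. The two events fail with total probability at most $1/T$, which adds at most $1\le n\beta$ to the expectation. ∎

*Proof of Lemma C.2.* Take honest arms with $\theta_j\ge\theta_{j'}+\epsilon$. Condition on the past, which fixes the score of arm $i$, while $S_t$ is still uniform. Pair the subsets containing exactly one of $j,j'$ by exchanging these arms. Each pair contributes at least as much to the pick probability of $j$ as to that of $j'$. The subsets containing both arms give $j$ an advantage of at least
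$$\frac{l(l-1)}{n(n-1)}\cdot\frac\epsilon l\ge\frac\epsilon{n^2}.$$
The difference of the two counts has increments in $[-1,1]$. By Azuma-Hoeffding, $j$ fails to get strictly more picks than $j'$ with probability at most
$$\exp\big(-T_0\epsilon^2/(2n^4)\big)=(nT)^{-4}.$$
A union bound over pairs proves the first claim.

For the coupling, use the same subsets in both runs. In a given round, let $q\ge q'$ be the probabilities that $i$ is picked in the honest and the deviating run. If the honest pick is not $i$, copy it. If it is $i$, copy it with probability $q'/q$, and otherwise draw from $S_t\setminus\{i\}$ in proportion to the scores. In the deviating run, arm $j\in S_t\setminus\{i\}$ is then picked with the correct probability $(1-q')\theta_j/\theta(S_t\setminus\{i\})$. Picks only move away from $i$, as claimed. ∎

*Proof of Lemma C.3.* Mark the changed quantities with primes. From $\theta_j'\le\theta_j+\epsilon$ we get
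$$\min\{1,(c+\epsilon)/\theta_j'\}\ge\min\{1,c/\theta_j\}.$$
So (3) gives $c'\le c+\epsilon$, and by symmetry $|c'-c|\le\epsilon$. Each $y_j$ equals $\theta_j$ or $\min\{\theta_j,c\}$, and hence changes by at most $\epsilon$. Finally,
$$\Big|\frac{y_j}Y-\frac{y_j'}{Y'}\Big|\le\frac{|y_j-y_j'|}Y+\frac{y_j'}{Y'}\cdot\frac{|Y'-Y|}Y\le\frac{(n+1)\epsilon}Y\le\frac{2n\epsilon}Y .\qquad∎$$
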